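\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Data-Driven Stochastic Control with Two Noise Moments:\\ The Exact Confidence Exponent of Data Conformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent framework of Lavaei designs safety controllers for unknown stochastic systems from $N$ repetitions of one experiment. Its guarantee rests on a \emph{data-conformity} event: at each time step, the empirical second moment of the $n$-dimensional noise is at most $t>1$ times a known covariance bound. This work determines the best per-step confidence that can be attached to this event when the noise is i.i.d. and only its mean and covariance are constrained. As $n\to\infty$ with $n/N\to\alpha\in[0,\infty)$, the worst-case confidence is $\exp(-n\,\cI(\alpha,t)+o(n))$ for every $t>(1+\sqrt\alpha)^2$, where $\cI<2$ is given in closed parametric form. For $t<(1+\sqrt\alpha)^2$, it is at most $\exp(-cn^2)$. The lower bound has a finite-sample version and holds for i.i.d. positive semidefinite summands of any rank. This solves, at the exponential scale and off the critical curve, the matrix version of the extremal problem of Hoeffding and Shrikhande. The worst noise is a Gaussian vector that is switched on at random. The single large outlier, which is extremal in one dimension, has a strictly smaller exponent, by a factor that can approach two. Finally, a scalar example shows that, without information beyond two moments, the synthesis test can certify an unsafe closed loop with a probability that does not vanish as $N\to\infty$.
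\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{safety} certificate computed from noisy data is only as reliable as the noise model behind it. Hard bounds on the noise are easy to use but difficult to justify, whereas a bound on the covariance is a much milder requirement. It is therefore natural to ask how much confidence a data-driven design can offer when a covariance bound is all that is known.

{\bf Data-Driven Literature.} Direct methods describe the models that agree with the data through quadratic matrix inequalities, and then design one controller for all of them~\cite{depersis,vanwaarde}; see~\cite{survey} for a survey that covers safety. Lavaei~\cite{lavaei} extended this approach to stochastic polynomial systems with unbounded noise. There, an experiment of length $T$ is repeated $N$ times, and a model is retained if, at each step, the second moment of its $N$ residuals is below an inflated covariance bound. The resulting stochastic control barrier certificate (S-CBC) is valid whenever the true model is retained.

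The design conditions of~\cite{lavaei} involve only two moments of the noise. The probability of retaining the true model, however, is bounded through a fourth moment, which is evaluated for Gaussian noise. The bound has the form $1-O(T/N)$, and~\cite{lavaei} points out that light tails would improve it. What can be guaranteed from two moments alone is left undetermined.

{\bf Core Contributions.} Let $\cC_{n,N}(t)$ be the smallest probability, over all admissible noise laws, that the true model passes the test at one step with inflation factor $t$. The corresponding value for the whole experiment is $\cC_{n,N}(t)^T$. This work proves the following.
\begin{itemize}
\item For $n\to\infty$, $n/N\to\alpha<\infty$ and $t>(1+\sqrt\alpha)^2$, the limit of $-\frac1n\log\cC_{n,N}(t)$ exists and equals an explicit function $\cI(\alpha,t)$. Below this threshold the limit is infinite (Theorem~\ref{thm:main}).
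\item A finite-sample bound with this exponent holds for all i.i.d. positive semidefinite matrices under a bound on their mean, provided the threshold is exceeded by an explicit margin (Theorem~\ref{thm:finite}). An explicit noise law attains the exponent (Lemma~\ref{lem:noise}).
\item The limitation affects the output of the method as well as its analysis. For a scalar plant and a suitable noise law depending on $N$, the test of~\cite{lavaei} accepts a false certificate with probability at least $1-e^{-T/t}-o(1)$ as $N\to\infty$ (Proposition~\ref{prop:false}).
\end{itemize}

{\bf Literature on Distribution-Free Bounds for Sums.} For $n=1$, computing $\cC_{n,N}(t)$ is the problem of Hoeffding and Shrikhande~\cite{hoeffding,luczak}. It is the i.i.d. case of the questions of Samuels~\cite{samuels} and Feige~\cite{feige}, whose conjectures were proved in 2026~\cite{fu,niewei,ling,hannie}. For fixed $t>1$ and large $N$, the worst scalar law is zero except for a rare outlier that violates the bound by itself. Taking traces transfers these results to matrices, but only for $t>n$ (cf. Proposition~\ref{prop:outlier}).

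For matrices, the threshold $(1+\sqrt{n/N})^2$ is the upper Marchenko--Pastur edge~\cite{mp}. Marcus, Spielman and Srivastava~\cite{mss}, following~\cite{bss}, showed that the sample second moment of finitely supported isotropic vectors stays below it with \emph{positive} probability. Their theorem also covers vectors that are not identically distributed, but it does not estimate the probability. High-probability bounds need boundedness or higher moments~\cite{tropp,sv}. Akbas and Sra~\cite{as1,as2} recently proved exponential small-ball bounds for Gaussian and Rademacher matrix series, by replacing the indicator of a norm ball with a determinantal weight. We are not aware of a published determination of the exponent studied here.

Our proof also uses a determinantal weight, together with the resolvent-trace barrier of~\cite{bss,sv} and the subadditivity of entropy~\cite{blm}. What makes it exact is the choice of the power of the determinant, and the solution of the scalar extremal problem that this choice produces (Lemma~\ref{lem:scalar}).

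{\bf Organization.} Section~\ref{sec:problem} formulates the problem and collects the quoted tools. Section~\ref{sec:main} states the results. Section~\ref{sec:disc} discusses their meaning and limits, and Section~\ref{sec:num} evaluates the bounds on the benchmarks of~\cite{lavaei}. Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Problem Description}\label{sec:problem}

\subsection{Notation}
The identity matrix is $I_n$. For symmetric matrices, $A\preceq B$ (resp. $A\prec B$) means that $B-A$ is positive semidefinite (resp. definite). The spectral norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $[x;y]$ denotes vertical concatenation. Logarithms are natural, $0\log0=0$, and $x_+=\max\{x,0\}$. The binary relative entropy is
\[
d(\kappa\,\|\,\pi)=\kappa\log\frac{\kappa}{\pi}+(1-\kappa)\log\frac{1-\kappa}{1-\pi}.
\]

\subsection{Preliminaries}
The following standard facts are used.
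\begin{itemize}
\item[(P1)] \emph{Subadditivity of entropy}~\cite[Ch.~4]{blm}. Let $f\ge0$ be a bounded function of independent variables $W_1,\dots,W_k$, with $\E f>0$. Let $g_i\ge0$ not depend on $W_i$, be positive where $f$ is, and satisfy $\E g_i=\E f$. Then
\[
\E\Big[f\log\frac{f}{\E f}\Big]\le\sum_{i=1}^k\E\Big[f\log\frac f{g_i}\Big].
\]
The usual statement takes $g_i$ to be the average of $f$ over $W_i$. Any other choice adds a nonnegative relative entropy to the right-hand side.
\item[(P2)] \emph{Counting zeros}~\cite[Part~V]{ps}. Let $e_1<\dots<e_l$ be real. The number of positive zeros of $\sum_jc_jr^{e_j}\not\equiv0$, with multiplicity, is at most the number of sign changes of $(c_j)$. A nonzero linear combination of $r^{e_1},\dots,r^{e_l}$ and $r^{e_l}\log r$ has at most $l$ positive zeros, with multiplicity.
\item[(P3)] \emph{Concentration}~\cite{blm}. For $\kappa\le\pi$, one has $\PP\{\mathrm{Bin}(N,\pi)\le\kappa N\}\le e^{-Nd(\kappa\|\pi)}$. A standard Gaussian vector lies at distance at least $\Delta$ from a set of probability at least $1/2$ with probability at most $e^{-\Delta^2/2}$.
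\item[(P4)] \emph{Marchenko--Pastur law}~\cite{mp}. Let $Y$ be an $n\times k$ matrix of independent standard Gaussian entries, with $n\to\infty$ and $k/n\to\gamma\in(0,\infty)$. For each $0\le b<1+\sqrt\gamma$ there is $\delta>0$ such that, with probability tending to one, at least $\delta n$ singular values of $Y$ exceed $(b+\delta)\sqrt n$.
\end{itemize}

\subsection{Stochastic Systems and Data Conformity}
\begin{definition}[\textbf{System}~\cite{lavaei}]
The plant is
\begin{equation}\label{eq:sys}
x^+=A\mathcal F(x)+B\mathcal G(x)u+\varsigma,\qquad x\in\R^n,
\end{equation}
where $\mathcal F$ and $\mathcal G$ are known polynomial dictionaries, $\Phi=[A~~B]$ is unknown, and the noise $\varsigma$ is i.i.d. over time steps and experiments.
\end{definition}

\begin{assumption}\label{ass}
The noise satisfies $\E\varsigma=0$ and $\E[\varsigma\varsigma^\top]\preceq\Gamma$ for a known $\Gamma\succ0$.
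\end{assumption}

The same initial state and input sequence are applied $N$ times over $T$ steps, which gives states $x^i(j)$ for $i\le N$ and $j\le T$. Define the regressors and residuals
\[
\mathbb H^i_j=[\mathcal F(x^i(j-1));\,\mathcal G(x^i(j-1))u(j-1)],\qquad \mathbb Z^i_j=x^i(j)-\Phi\mathbb H^i_j .
\]
For the true $\Phi$, the residuals are the noise samples. Given an \emph{inflation factor} $t>1$, the data-conformity event at step $j$ is
\begin{equation}\label{eq:dc}
\mathcal E_j=\Big\{\frac1N\sum_{i=1}^N\mathbb Z^i_j\mathbb Z^{i\top}_j\preceq t\,\Gamma\Big\}.
\end{equation}
Apart from conditions on the initial and unsafe sets, the test in~\cite[Theorem~2]{lavaei} is equivalent to finding multipliers $c_j(x)\ge0$ such that
\begin{equation}\label{eq:test}
\mathcal R(x)\preceq\sum_{j=1}^Tc_j(x)\mathcal R_j,\qquad
\mathcal R_j=\frac1N\sum_{i=1}^N\begin{bmatrix}x^i(j)\\-\mathbb H^i_j\end{bmatrix}\begin{bmatrix}x^i(j)\\-\mathbb H^i_j\end{bmatrix}^{\!\top}-\begin{bmatrix}t\Gamma&0\\0&0\end{bmatrix}.
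\end{equation}
Here the symmetric matrix $\mathcal R(x)$ depends on the candidate barrier and controller, but not on the data. The confidence reported in~\cite{lavaei} is a lower bound on $\PP(\bigcap_j\mathcal E_j)$.

\begin{definition}[\textbf{Worst-Case Confidence}]
The number $\cC_{n,N}(t)$ is the infimum of $\PP(\mathcal E_1)$ over all noise laws that satisfy Assumption~\ref{ass}.
\end{definition}

Replacing $\varsigma$ by $\Gamma^{-1/2}\varsigma$ shows that $\cC_{n,N}(t)$ does not depend on $\Gamma$, so we take $\Gamma=I_n$ from now on. The events $\mathcal E_j$ are independent and equally likely. Hence the largest lower bound on $\PP(\bigcap_j\mathcal E_j)$ that is valid under Assumption~\ref{ass} is exactly $\cC_{n,N}(t)^T$.

\begin{remark}[\textbf{On Additive Margins}]\label{rem:margin}
In~\cite{lavaei}, the mean and covariance satisfy $\mu\mu^\top\preceq\Gamma_\mu$ and $\Sigma\preceq\Gamma_\Sigma$, and the right-hand side of~\eqref{eq:dc} is $M=\Gamma_\Sigma+\Gamma_\mu+\epsilon I_n$. The three benchmarks tabulated there have $\Gamma_\mu=0$ and $\Gamma_\Sigma=\sigma^2I_n$, which is our setting with $t=1+\epsilon/\sigma^2$. In general, if $\Gamma_\Sigma\succ0$ and $t_-(\Gamma_\Sigma+\Gamma_\mu)\preceq M\preceq t_+\Gamma_\Sigma$, the worst-case confidence per step lies between $\cC_{n,N}(t_-)$ and $\cC_{n,N}(t_+)$. Indeed, an independent random sign centers the noise without changing $\varsigma\varsigma^\top$.
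\end{remark}

\subsection{The Single-Outlier Bound}
We first record what follows from the scalar theory.

\begin{theorem}[\textbf{Scalar Sums}~{\cite[Theorem~1.1]{fu}}]\label{thm:scalar}
If $Y_1,\dots,Y_N\ge0$ are independent with $\E Y_i\le1$, and $s\ge N+1$, then $\PP\{\sum_iY_i<s\}\ge(1-1/s)^N$.
\end{theorem}

\begin{proposition}[\textbf{Single Outlier}]\label{prop:outlier}
For all $n$, $N$ and $t>1$,
\begin{equation}\label{eq:outlier}
\cC_{n,N}(t)\le\Big(1-\frac n{tN}\Big)_+^N\le e^{-n/t}.
\end{equation}
The first inequality is an equality if $t\ge n(1+1/N)$.
\end{proposition}

Thus the scalar theory settles the problem when the inflation factor exceeds the dimension. It gives no lower bound for a fixed factor in high dimension, and it does not say whether~\eqref{eq:outlier} remains sharp there.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\begin{problem}\label{prob}
For a fixed inflation factor $t>1$, determine the exponential rate of $\cC_{n,N}(t)$ in the dimension $n$, as a function of the ratio $n/N$, and construct a noise law that attains it.
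\end{problem}
\end{minipage}}

\section{Exact Confidence Exponent and Extremal Noise}\label{sec:main}

The solution has two parts: a lower bound valid for every law, and a law that matches it. We start by defining the exponent. For $a>0$, let
\begin{equation}\label{eq:param}
\rho=\frac a{e^a-1},\qquad \tau=\frac{e^{-a}}{\rho^2}=\frac{2(\cosh a-1)}{a^2},\qquad \nu=\frac{a\rho}{(1-\rho)^2},
\end{equation}
and let $\mathcal D=\{(\alpha,t):\alpha\ge0,\ t>(1+\sqrt\alpha)^2\}$.

\begin{lemma}[\textbf{Confidence Exponent}]\label{lem:exp}
For $(\alpha,t)\in\mathcal D$, the equation
\begin{equation}\label{eq:root}
\tau\,(1+\alpha\nu)=t
\end{equation}
has a largest root $a>0$, and this root satisfies $1-\rho>\sqrt{\alpha/t}$. At this root, define
\begin{equation}\label{eq:I}
\cI(\alpha,t)=\frac{\log(1+\alpha\nu)}{\alpha}-\rho\nu\quad(\alpha>0),\qquad
\cI(0,t)=(1-\rho)\nu=\frac{a^2}{e^a-1-a}.
\end{equation}
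Then $\cI$ is continuous on $\mathcal D$, and $\cI<2$.
\end{lemma}

The lower bound will be reduced to a statement about one scalar random variable, namely the factor by which a determinant shrinks when a sample is added. For $p>1$ and a random variable $R\in[0,1]$ that is not almost surely zero, set
\begin{equation}\label{eq:func}
z=\E R^p,\qquad m=\E[1-R],\qquad y=\frac{\E[(1-R)R^{p-1}]}{z},\qquad H=\frac{\E[R^p\log R^p]}{z}-\log z .
\end{equation}

\begin{lemma}[\textbf{Scalar Extremal Inequality}]\label{lem:scalar}
Let $(\alpha,t)\in\mathcal D$ with $\alpha>0$, let $a$ be the root in Lemma~\ref{lem:exp}, and put $p=a/\log(1/\rho)$. Then $1<p<2$, and for every $R$ as above,
\begin{equation}\label{eq:scalar}
m\le\sqrt{\alpha/t}\quad\text{and}\quad tm\le\alpha+y\qquad\Longrightarrow\qquad H\le\alpha\,\cI(\alpha,t).
\end{equation}
Moreover, with $\pi_*=\alpha/(t(1-\rho)^2)$ and $\kappa_*=t\rho^2\pi_*$, one has $0<\kappa_*<\pi_*<1$ and
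\begin{equation}\label{eq:value}
\alpha\,\cI(\alpha,t)=d(\kappa_*\,\|\,\pi_*)>-\log(1-\alpha/t).
\end{equation}
\end{lemma}

Lemma~\ref{lem:scalar} yields the following bound, which needs no assumption on rank, support or higher moments.

\begin{theorem}[\textbf{Finite-Sample Confidence}]\label{thm:finite}
Let $W_1,\dots,W_N$ be i.i.d. positive semidefinite $n\times n$ random matrices with $\E W_1\preceq I_n$. Let $s>0$, let $K>N$ be an integer, and put $n'=n+\sqrt{ns}/(K-N)$. If $\sqrt s>\sqrt K+\sqrt{n'}$, then
\begin{equation}\label{eq:finite}
\PP\Big\{\sum_{i=1}^NW_i\prec sI_n\Big\}\ge\exp\Big(-n'\,\cI\Big(\frac{n'}K,\frac sK\Big)\Big).
\end{equation}
\end{theorem}

The next lemma supplies the matching example.

\begin{lemma}[\textbf{Extremal Noise}]\label{lem:noise}
Let $(\alpha,t)\in\mathcal D$, let $n\to\infty$ with $n/N\to\alpha$, and take $\rho$ from Lemma~\ref{lem:exp}. Consider
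\begin{equation}\label{eq:noise}
\varsigma=\frac{\xi\,g}{\sqrt{\pi_n}},\qquad \pi_n=\frac{n}{tN(1-\rho)^2},
\end{equation}
where $g\sim\mathcal N(0,I_n)$ and $\xi\sim\mathrm{Bernoulli}(\pi_n)$ are independent. For large $n$, this law is well defined and symmetric, has covariance $I_n$, and satisfies $\PP(\mathcal E_1)\le\exp(-n\,\cI(\alpha,t)+o(n))$.
\end{lemma}

Combining the two bounds solves Problem~\ref{prob} off the critical curve $t=(1+\sqrt\alpha)^2$.

\begin{theorem}[\textbf{Exact Worst-Case Confidence}]\label{thm:main}
Fix $t>1$.
\begin{itemize}
\item[(i)] If $n\to\infty$, $n/N\to\alpha\in[0,\infty)$ and $t>(1+\sqrt\alpha)^2$, then
\[
\lim\frac1n\log\cC_{n,N}(t)=-\cI(\alpha,t).
\]
\item[(ii)] If $n\to\infty$, $n/N\to\alpha\in(0,\infty)$ and $t<(1+\sqrt\alpha)^2$, then $\cC_{n,N}(t)\le e^{-cn^2}$ for some $c=c(\alpha,t)>0$ and all large $n$.
\item[(iii)] For every fixed $n$,
\[
e^{-n\cI(0,t)}\le\liminf_{N\to\infty}\cC_{n,N}(t)\le\sup_N\cC_{n,N}(t)\le e^{-n/t}.
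\]
\end{itemize}
The same statements hold if the matrices $\mathbb Z^i_1\mathbb Z_1^{i\top}$ in the definition of $\cC_{n,N}$ are replaced by arbitrary i.i.d. positive semidefinite matrices with mean at most $I_n$.
\end{theorem}

Theorem~\ref{thm:main} limits every argument that goes through the events $\mathcal E_j$. One might still hope that the test~\eqref{eq:test} is reliable for some other reason. The following example rules this out under Assumption~\ref{ass} alone.

\begin{proposition}[\textbf{False Certificates}]\label{prop:false}
Consider $x^+=2x+u+\varsigma$ with $\mathcal F(x)=x$, $\mathcal G(x)=1$ and $\Gamma=1$. Let $t>1$, $T\ge2$ and $N\ge3$, and collect data with $x(0)=1$, $u(0)=0$, $u(1)=1$ and arbitrary later inputs. Put $V=t(N+2)$, and let $\varsigma=\pm\sqrt V$ with probability $1/(2V)$ each and $\varsigma=0$ otherwise. Then Assumption~\ref{ass} holds. With probability at least
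\[
1-(1-1/V)^{NT}-TV^{-N}\ \xrightarrow[N\to\infty]{}\ 1-e^{-T/t},
\]
the test~\eqref{eq:test} is feasible for every constant symmetric matrix $\mathcal R$. In particular, it then accepts the barrier $\mathcal B(x)=x^2$ with the controller $u=0$.
\end{proposition}

For instance, take the initial set $[-1,1]$, the unsafe set $\{|x|\ge2^{10}\}$ and a horizon of ten steps. The accepted certificate then bounds the risk by $11\cdot2^{-20}$, through~\cite[Theorem~1]{lavaei} with decay rate $1/2$. The true risk from $x(0)=1$ is at least $1/2$, because $x(10)-2^{10}$ has a symmetric law.

\section{Discussion}\label{sec:disc}

{\bf Scalar vs. Matrix Extremizers.} By~\eqref{eq:value}, the single-outlier bound~\eqref{eq:outlier} has the wrong exponent at every point of $\mathcal D$ with $\alpha>0$. The same is true for $\alpha=0$. There, $t-1/\cI(0,t)=(e^{-a}-1+a)/a^2\in(0,\frac12)$, so
\[
\frac1t<\cI(0,t)<\frac1{t-1/2},\qquad \lim_{t\downarrow1}\cI(0,t)=2 .
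\]
For small margins and $N\gg n\gg1$, the worst-case confidence thus behaves like $e^{-2n}$, while the scalar theory suggests $e^{-n}$.

The intuition is as follows. Shorter outliers can occur more often at the same covariance. One of them is tolerated, but $\gamma n$ of them in random directions are not, since their overlaps raise the top eigenvalue by a factor $(1+\sqrt\gamma)^2$. For small $\gamma$, the gain in frequency is of order $\sqrt\gamma$, whereas the cost of tolerating $\gamma n$ outliers is only of order $\gamma\log(1/\gamma)$.

{\bf Trade-off Between Margin and Confidence.} By Proposition~\ref{prop:outlier}, a confidence of $1-\beta$ over $T$ steps requires
\[
t\ge\frac{nT}{\log(1/(1-\beta))},
\]
whatever the value of $N$. Conversely, any $t$ that strictly exceeds both this number and $n$ suffices for large $N$. Under two moments, therefore, additional repetitions cannot replace a margin of order $nT/\beta$. Theorem~\ref{thm:main} gives the rate at which confidence is lost when the margin is held fixed instead.

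{\bf Role of the Fourth Moment.} For each fixed admissible law, $\PP(\mathcal E_j)\to1$ as $N\to\infty$ by the law of large numbers. Our results show that this convergence is not uniform over Assumption~\ref{ass}. They do not contradict~\cite[Lemma~1]{lavaei}, which is stated for Gaussian noise, or its extension to a known fourth moment. They do show that some such information must be counted among the hypotheses of~\cite[Theorem~2]{lavaei}.

{\bf Limitations.} The exponent is exact only as $n\to\infty$. For fixed $n$ and $t<n(1+1/N)$ we obtain bounds but not the value of $\cC_{n,N}(t)$, and the critical curve is not treated. The summands must be identically distributed. The results concern the averaged constraint~\eqref{eq:dc}, so they do not exclude better guarantees for methods based on robust estimators~\cite{lm}. Finally, in Proposition~\ref{prop:false} no model conforms to the data. A user who checks for this can reject the false certificate, but is then left without a controller.

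\section{Numerical Results}\label{sec:num}

All numbers below are evaluations of the formulas above; no simulation is involved. Table~\ref{tab:bench} uses the parameters tabulated in~\cite{lavaei}, where $n=3$. Proposition~\ref{prop:outlier} gives the exact worst case for the first two systems and an upper bound for the third. The table does not suggest that the experiments in~\cite{lavaei} failed. It shows how much of their confidence comes from information beyond the covariance. Table~\ref{tab:exp} compares the exact exponent with that of a single outlier.

\begin{table}[h]
\centering
\caption{Confidence of data conformity over the whole experiment}\label{tab:bench}
\begin{tabular}{lccccc}
\toprule
System & $N$ & $T$ & $t$ & Reported in~\cite{lavaei} & Two moments only: $\cC_{3,N}(t)^T$\\
\midrule
Lorenz & $77$ & $10$ & $53/3$ & $0.995$ & $0.183$\\
Chen & $328$ & $7$ & $26$ & $0.99965$ & $0.446$\\
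Spacecraft & $1283$ & $8$ & $7/3$ & $0.96$ & $\le3.4\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering
\caption{Exponent per dimension and per time step}\label{tab:exp}
\begin{tabular}{lcccc}
\toprule
 & $\alpha=0$, $t\downarrow1$ & $\alpha=0$, $t=1.1$ & $\alpha=0$, $t=7/3$ & $\alpha=1$, $t\downarrow4$\\
\midrule
Single outlier~\eqref{eq:outlier} & $1$ & $0.909$ & $0.429$ & $0.288$\\
Exact value $\cI(\alpha,t)$ & $2$ & $1.352$ & $0.472$ & $0.313$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
This work determined, at the exponential scale in the dimension, the best confidence that two noise moments can give to the averaged data-conformity constraint. Above the Marchenko--Pastur edge, the exponent is explicit, smaller than two, and attained by an intermittent Gaussian noise. Below the edge, it is infinite. The exact value in fixed dimension for small inflation factors, the critical curve, and margins that differ between directions remain to be studied.

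\section{Appendix: Proof of Statements}

{\bf Proof of Proposition~\ref{prop:outlier}.}
Take $V>\max\{tN,n\}$. With probability $n/V$, let $\varsigma$ be $\sqrt V$ times a uniformly random signed coordinate vector, and otherwise let $\varsigma=0$. This law has mean zero and covariance $I_n$. Any nonzero sample violates~\eqref{eq:dc}, so $\PP(\mathcal E_1)=(1-n/V)^N$. Letting $V\downarrow\max\{tN,n\}$ gives~\eqref{eq:outlier}.

Conversely, $\mathcal E_1$ holds whenever $\sum_i|\mathbb Z^i_1|^2<tN$. If $tN/n\ge N+1$, Theorem~\ref{thm:scalar} with $Y_i=|\mathbb Z_1^i|^2/n$ and $s=tN/n$ gives the matching lower bound. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:exp}.}
Write $h=e^{-a}$ and $q=1-\rho$. As $a$ runs through $(0,\infty)$, $q$ increases from $0$ to $1$ and $\tau$ increases from $1$ to $\infty$. This gives existence and uniqueness of the root for $\alpha=0$. Since $(1-h)\rho=ah$, the left-hand side of~\eqref{eq:root} equals
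\begin{equation}\label{eq:U}
U(a)=\frac h{\rho^2}+\alpha\,\frac{1-h}{q^2}.
\end{equation}

Let $\alpha>0$, and put $\Lambda=\coth(a/2)-2/a$. This function tends to zero as $a\downarrow0$, and it is increasing because $\sinh(a/2)>a/2$. Direct computation gives $\tau'=\Lambda\tau$, $\rho'=-\rho(1+\Lambda)/2$ and $q=a(1-\Lambda)/2$. Hence
\[
U'(a)=\frac{h\Lambda}{\rho^2}-\alpha\,\frac{ha(1+3\Lambda)}{2q^3},
\qquad\text{which has the sign of}\qquad
\frac{2\Lambda}{1+3\Lambda}\cdot\frac{q^2}{\rho}\cdot\frac{e^a-1-a}{a^2}-\alpha .
\]
The three factors are positive and strictly increasing, so $U'$ changes sign at most once, from negative to positive.

Let $\hat a$ be the point where $q=\sqrt{\alpha/t}$. There $\rho^2>1/t$, because $\sqrt t>1+\sqrt\alpha$, and so $U(\hat a)<ht+(1-h)t=t$. Also $U(a)\to\infty$ as $a\to\infty$. Thus~\eqref{eq:root} has exactly one root in $(\hat a,\infty)$. It is the largest root, it satisfies $q>\sqrt{\alpha/t}$, and $U'>0$ at it. By the implicit function theorem, it depends continuously on $(\alpha,t)$ for $\alpha>0$.

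For continuity at $\alpha=0$, note that $h=\tau\rho^2\ge\rho^2$ gives $1-h\le2q$. At the root, therefore,
\[
0\le t-\tau\le2\alpha/q\le2\sqrt{\alpha t}.
\]
Since $\tau$ is a continuous and strictly increasing function of $a$, the root is continuous on all of $\mathcal D$. By~\eqref{eq:I}, so is $\cI$. Finally, $\log(1+\alpha\nu)\le\alpha\nu$ gives $\cI\le q\nu=a^2/(e^a-1-a)<2$. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:scalar}.}
Put $\hat q=\sqrt{\alpha/t}$, $\hat r=1-\hat q$ and $H_0=-\log(1-\alpha/t)$. Then $t\hat r^2>1$, $\rho<\hat r$ and $\rho^p=e^{-a}$. For $0<r<1$, define
\[
v(r)=\frac{1-r}{1-r^p},\qquad w(r)=\frac{(1-r)r^{p-1}}{1-r^p},\qquad \omega(r)=\frac{-r^p\log r^p}{1-r^p}.
\]
The choice of $p$ means that $\omega(\rho)=\rho$.

\noindent{\bf Elementary properties.} With $\ell=\log(1/r)$, one has
\[
\frac r{\omega(r)}=\frac1p\int_{-1}^{p-1}e^{\zeta\ell}\,d\zeta .
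\]
The right-hand side is strictly convex in $\ell$, and equals one at $\ell=0$ and at $\ell=\log(1/\rho)$. Its slope $(p-2)/2$ at $\ell=0$ is therefore negative, so $p<2$. If $p\le1$, it would be less than one for all $\ell>0$, so $p>1$. Convexity also gives
\begin{equation}\label{eq:sign1}
r>\omega(r)\ \text{ on }(0,\rho),\qquad r<\omega(r)\ \text{ on }(\rho,1).
\end{equation}

The functions $1/v$ and $1/w$ are the slopes of the chords of $x\mapsto x^p$ from $1$ to $r$ and from $1$ to $1/r$, respectively. Also $1/\omega=\int_0^1r^{-p\zeta}d\zeta$. Hence $v'<0$, $w'>0$ and $\omega'>0$. The three functions extend continuously by $v(0)=1$ and $w(0)=\omega(0)=0$.

For any $R$, the variables $R$ and $R^{p-1}$ are positively correlated, so $z\ge(1-m)\E R^{p-1}$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:cheb}
y\le\frac m{1-m},\qquad z\ge(1-m)^p .
\end{equation}
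Since $t\hat q-\alpha=t\hat q\hat r>\hat q/\hat r$, it follows that
\begin{equation}\label{eq:gap}
m=\hat q\quad\Longrightarrow\quad tm>\alpha+y .
\end{equation}

\noindent{\bf Reduction to two-point laws.} Let $R$ satisfy the hypotheses of~\eqref{eq:scalar}. If $z=1$, then $H=0<H_0$, and the claim will follow from~\eqref{eq:value}. So assume $z<1$. For $0\le r\le z^{1/p}$, let $R_r$ equal $r$ with probability $\pi=(1-z)/(1-r^p)\le1$, and equal $1$ otherwise. This variable has the same $z$ as $R$, and its other functionals are
\begin{equation}\label{eq:two}
m=(1-z)\,v(r),\qquad y=(1/z-1)\,w(r),\qquad H=-\log z-(1/z-1)\,\omega(r).
\end{equation}
By Jensen's inequality, $0\le-\E[R^p\log R^p]\le-z\log z$. Hence there is $r_1\in[0,z^{1/p}]$ with
\[
(1-z)\,\omega(r_1)=-\E[R^p\log R^p],
\]
and $R_{r_1}$ has the same $H$ as $R$. We claim that $R_{r_1}$ also satisfies the hypotheses of~\eqref{eq:scalar}. If $r_1=0$, then $R\in\{0,1\}$ almost surely, and $R_{r_1}$ has the law of $R$. If $r_1>0$, consider
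\[
f(r)=(1-r^p)\big[v(r)-v(r_1)-c\,(\omega(r)-\omega(r_1))\big],\qquad c=\frac{v'(r_1)}{\omega'(r_1)}<0 .
\]
This is a nonzero combination of $1$, $r$, $r^p$ and $r^p\log r$, and as such it is defined for all $r>0$. It has a double zero at $r_1$ and a zero at $1$. By (P2), these account for all its positive zeros and their multiplicities, so $f$ changes sign exactly once, at $r=1$. As $r\to\infty$, $f(r)\sim cp\,r^p\log r<0$. Thus $f\ge0$ on $[0,1]$, and $\E f(R)\ge0$ reads
\[
\E[1-R]\ge(1-z)\,v(r_1).
\]
Now repeat the argument with $w$ in place of $v$. The functions involved are $1$, $r^{p-1}$, $r^p$ and $r^p\log r$, and $c>0$. This gives
\[
\E[(1-R)R^{p-1}]\le(1-z)\,w(r_1).
\]
So passing from $R$ to $R_{r_1}$ does not increase $m$ and does not decrease $y$, which proves the claim.

\noindent{\bf Reduction to an active constraint.} Keep $z$ fixed. Let $r_2$ be the smallest number in $[0,r_1]$ such that $R_r$ satisfies $tm\le\alpha+y$ for all $r\in[r_2,r_1]$. By~\eqref{eq:gap} and continuity, $m<\hat q$ throughout this interval. Since $\omega$ is increasing, passing from $r_1$ to $r_2$ does not decrease $H$. It therefore suffices to bound $H$ for $R_{r_2}$.

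If $r_2=0$, then $t(1-z)\le\alpha$, and so $H=-\log z\le H_0$.

If $r_2\ge\hat r$, then $\omega(r_2)\ge\hat r$ by~\eqref{eq:sign1}. Maximizing~\eqref{eq:two} over $\lambda=1/z$ gives
\[
H\le\max_{\lambda\ge1}\,[\log\lambda-(\lambda-1)\hat r]=-\log(1-\hat q)-\hat q\le-\log(1-\hat q^2)=H_0 .
\]

In the remaining case, $0<r_2<\hat r$, $m<\hat q$ and $tm=\alpha+y$. We now describe all such two-point laws, with $z$ no longer fixed. We show that the maximum of $H$ among them is $\alpha\cI(\alpha,t)$, and that it exceeds $H_0$.

\noindent{\bf The curve of active two-point laws.} For $0<r\le\hat r$, write $q=1-r$ and $h=r^p$. The law with mass $\pi$ at $r$ and mass $1-\pi$ at $1$ has
\[
z=1-\pi(1-h),\qquad m=\pi q,\qquad y=\frac{\kappa q}r,\qquad H=d(\kappa\,\|\,\pi),\qquad\text{where }\kappa=\frac{\pi h}z .
\]
As a function of $\pi$, the quantity $tm-\alpha-y$ is concave. It is negative at $\pi=0$, and by~\eqref{eq:gap} it is positive at $\pi=\hat q/q\le1$. So it has exactly one zero $\pi(r)\in(0,\hat q/q)$, and its derivative there is positive. In particular, $\pi(r)$ is smooth. From now on all quantities are evaluated at $\pi=\pi(r)$, and primes denote derivatives in $r$. As $r\downarrow0$, the bound $z\ge\hat r^p$ from~\eqref{eq:cheb} gives $y\to0$. Hence $\pi\to\alpha/t$ and $H\to H_0$.

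With $\lambda=1/z$, dividing $tm-\alpha-y=0$ by $v(r)$ gives
\[
t(1-1/\lambda)-r^{p-1}(\lambda-1)-\alpha/v(r)=0 .
\]
On the curve, the left-hand side has a positive partial derivative in $\lambda$ and a negative one in $r$. So $\lambda'>0$. Since $y=(\lambda-1)w(r)$ and $\kappa=yr/q$, we obtain
\begin{equation}\label{eq:mono}
y'>0,\qquad\kappa'>0 .
\end{equation}

Define $\theta=\kappa/(t\pi r^2)=h/(tzr^2)$, so that $y=\theta r\cdot t\pi q$. Logarithmic differentiation of $t\pi q=\alpha+y$ and of $\kappa=yr/q$ gives
\[
\frac{\pi'}\pi-\frac1q=\theta r\,\frac{y'}y,\qquad \frac1q=r\Big(\frac{\kappa'}\kappa-\frac{y'}y\Big).
\]
The partial derivatives of $d(\kappa\|\pi)$ in $\kappa$ and $\pi$ are $\log h$ and $(1-h)/z=\kappa\log(1/h)/(\pi\omega)$, respectively. Therefore
\begin{equation}\label{eq:dH}
H'=\frac{\kappa\log(1/h)}{\omega}\Big[\frac{\pi'}\pi-\omega\frac{\kappa'}\kappa\Big]
=\frac{\kappa\log(1/h)}{\omega}\Big[(r-\omega)\frac{\kappa'}\kappa+(\theta-1)\,r\,\frac{y'}y\Big].
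\end{equation}

\noindent{\bf The sign of $\theta-1$.} Let $\Theta(r)=r^{p-2}+\alpha(1-r^p)/(1-r)^2$. By~\eqref{eq:U}, $\Theta(\rho)=t$. Also $\Theta(\hat r)=\hat r^p/\hat r^2+(1-\hat r^p)t<t$, while $\Theta\to\infty$ at both ends of $(0,1)$. Ordered by increasing exponent,
\[
(1-r)^2(\Theta(r)-t)=r^{p-2}-(t-\alpha)-2r^{p-1}+2tr+(1-\alpha)r^p-tr^2 .
\]
The coefficients have three sign changes, whatever the sign of $1-\alpha$. By (P2), the only positive zeros are $\rho$, one point of $(\hat r,1)$, and $1$. Hence $\Theta>t$ on $(0,\rho)$ and $\Theta<t$ on $(\rho,\hat r]$.

On the curve, $h/r^2=tz\theta$, $\alpha=t\pi q(1-\theta r)$ and $\pi(1-h)=1-z$. Substituting these gives
\begin{equation}\label{eq:factor}
t-\Theta(r)=\frac tq\,(1-\theta)(z-r).
\end{equation}
So neither $1-\theta$ nor $z-r$ vanishes on $(0,\rho)$ or on $(\rho,\hat r]$.

Near $r=0$ one has $z>r$. Thus $z>r$ on all of $(0,\rho)$, and~\eqref{eq:factor} gives $\theta>1$ there. At $r=\hat r$ one has $\alpha=tq^2$ and $\pi<1$. Hence $1-\theta r=q/\pi>1-r$, that is, $\theta<1$. Thus $\theta<1$ on all of $(\rho,\hat r]$, and $\theta(\rho)=1$ by continuity.

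\noindent{\bf The maximum.} By~\eqref{eq:sign1} and~\eqref{eq:mono}, both terms in the last bracket of~\eqref{eq:dH} are positive on $(0,\rho)$ and negative on $(\rho,\hat r)$. So $H$ is maximal at $r=\rho$, and $H(\rho)>H_0$. At this point, $\theta=1$ gives $\pi=\pi_*$, $\kappa=\kappa_*$ and $1/z=t/\tau=1+\alpha\nu$. Since $\omega(\rho)=\rho$, formula~\eqref{eq:two} yields
\[
H(\rho)=\log(1+\alpha\nu)-\alpha\nu\rho=\alpha\,\cI(\alpha,t).
\]
Finally, $\pi_*<1$ implies $z>h$, and so $\kappa_*<\pi_*$. This proves~\eqref{eq:scalar} and~\eqref{eq:value}. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:finite}.}
Put $\alpha=n'/K$ and $t=s/K$. Then $(\alpha,t)\in\mathcal D$, and we take $p\in(1,2)$ from Lemma~\ref{lem:scalar}. Extend the sample to i.i.d. matrices $W_1,\dots,W_K$, and let $S_k=W_1+\dots+W_k$, with $S_0=0$.

\noindent{\bf Determinantal weights.} On the event $\{S_k\prec sI_n\}$, define
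\[
D_k=\det(sI_n-S_k)^p,\qquad G_k=(sI_n-S_k)^{-1}.
\]
Off this event, set both to zero. Since $p>1$, the variables $D_k$ and $D_k\Tr G_k$ are bounded. Whenever $\E D_k>0$, let
\[
\phi_k=\frac{\E[D_k\Tr G_k]}{\E D_k}.
\]
Suppose that $\E D_{k-1}>0$ and $\phi_{k-1}<1$. On $\{D_{k-1}>0\}$, let $q_1,\dots,q_n\ge0$ be the eigenvalues of $G_{k-1}^{1/2}W_kG_{k-1}^{1/2}$, and put
\[
R=\prod_{l=1}^n(1-q_l)_+ .
\]
Set $R=0$ elsewhere. Then $D_k=D_{k-1}R^p$. Let $z_k,m_k,y_k,H_k$ be the functionals~\eqref{eq:func} of $R$ under the probability measure with density $D_{k-1}/\E D_{k-1}$. In particular, $z_k=\E D_k/\E D_{k-1}$.

We have $1-R\le\sum_lq_l=\Tr(G_{k-1}W_k)$ on $\{D_{k-1}>0\}$. The matrix $W_k$ is independent of $S_{k-1}$ and has mean at most $I_n$, so
\begin{equation}\label{eq:m}
m_k\le\phi_{k-1}.
\end{equation}
Thus $m_k<1$, which gives $z_k>0$ and $\E D_k>0$. On $\{D_k>0\}$,
\[
s\Tr G_k=n+\sum_{i=1}^k\Tr(G_kW_i),\qquad
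\Tr(G_kW_k)=\sum_l\frac{q_l}{1-q_l}\le\prod_l\Big(1+\frac{q_l}{1-q_l}\Big)-1=\frac{1-R}R .
\]
Multiply the first identity by $D_k$ and take expectations. The $k$ terms of the sum contribute equally, by exchangeability. Hence
\begin{equation}\label{eq:rec}
s\phi_k\le n+k\,y_k .
\end{equation}

\noindent{\bf A barrier for $\phi_k$.} Let $\bar\phi=\sqrt{n/s}<1$. The hypothesis gives $K\le s(1-\bar\phi)^2$. We claim that $\E D_k>0$ and $\phi_k\le\bar\phi$ for all $k\le K$. This holds for $k=0$, since $\phi_0=\bar\phi^2$. If it holds for $k-1$, then $\E D_k>0$, and~\eqref{eq:cheb}, \eqref{eq:m} and~\eqref{eq:rec} give
\[
s\phi_k\le n+\frac{K\bar\phi}{1-\bar\phi}\le s\bar\phi^2+s\bar\phi(1-\bar\phi)=s\bar\phi .
\]

\noindent{\bf Choice of a sample size.} The differences $\phi_{k-1}-\phi_k$ for $N<k\le K$ sum to at most $\bar\phi$. So there is $k$ in this range with $\phi_{k-1}-\phi_k\le\bar\phi/(K-N)$. For this $k$, inequalities~\eqref{eq:m} and~\eqref{eq:rec} give
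\[
s\,m_k\le s\phi_k+\frac{\sqrt{ns}}{K-N}\le n'+Ky_k .
\]
That is, $tm_k\le\alpha+y_k$. Also $m_k\le\sqrt{n/s}\le\sqrt{\alpha/t}$. Lemma~\ref{lem:scalar} now gives $H_k\le\alpha\,\cI(\alpha,t)$.

\noindent{\bf From entropy to probability.} Apply (P1) to $f=D_k$. Take $g_i$ to be $z_k$ times the weight $D_{k-1}$ formed from the $k-1$ samples other than $W_i$. Then $\E g_i=\E f$, and $g_i>0$ wherever $f>0$. By symmetry,
\[
\frac1{\E D_k}\,\E\Big[D_k\log\frac{D_k}{\E D_k}\Big]\le\frac k{\E D_k}\,\E\Big[D_{k-1}R^p\log\frac{R^p}{z_k}\Big]=kH_k\le n'\,\cI(\alpha,t).
\]
The left-hand side is the relative entropy of a probability measure supported on $\{D_k>0\}$. By Jensen's inequality, it is at least $-\log\PP\{D_k>0\}$. Since $S_N\preceq S_k$, we conclude that
\[
\PP\{S_N\prec sI_n\}\ge\PP\{D_k>0\}\ge e^{-n'\cI(\alpha,t)},
\]
which is~\eqref{eq:finite}. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:noise}.}
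We first recall a standard estimate (cf.~\cite{gz}). For $Y$, $\gamma$ and $b$ as in (P4), there is $c>0$ such that
\begin{equation}\label{eq:edge}
\PP\{\|Y\|\le b\sqrt n\}\le e^{-cn^2}\quad\text{for all large }n .
\end{equation}
Indeed, the matrices with at least $\delta n$ singular values above $(b+\delta)\sqrt n$ form a set of probability at least $1/2$ for large $n$. Testing on the corresponding right singular vectors shows that each of them is at Frobenius distance at least $\delta^{3/2}n$ from every matrix of norm at most $b\sqrt n$. Now apply (P3).

By Lemma~\ref{lem:exp}, $\pi_n\to\alpha/(t(1-\rho)^2)<1$. So~\eqref{eq:noise} is well defined for large $n$, and it is symmetric with covariance $I_n$. Put $\gamma_*=\rho^2/(1-\rho)^2$, so that
\[
\sqrt{\pi_ntN}=\frac{\sqrt n}{1-\rho}=(1+\sqrt{\gamma_*})\sqrt n .
\]
Let $L\sim\mathrm{Bin}(N,\pi_n)$ be the number of nonzero samples. Given $L$, the event $\mathcal E_1$ says that an $n\times L$ standard Gaussian matrix has norm at most $(1+\sqrt{\gamma_*})\sqrt n$.

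The mean of $L$ is $\bar\gamma n$, where $\bar\gamma=1/(t(1-\rho)^2)$. The ratio $\gamma_*/\bar\gamma=t\rho^2$ is less than one: it equals $\kappa_*/\pi_*$ if $\alpha>0$, and $e^{-a}$ if $\alpha=0$. Fix $\gamma\in(\gamma_*,\bar\gamma)$. Apply (P3) to the event $\{L\le\gamma n\}$. On its complement, apply~\eqref{eq:edge} to the first $\lceil\gamma n\rceil$ nonzero samples. This gives
\[
\PP(\mathcal E_1)\le\exp\Big(-N\,d\Big(\frac{\gamma n}N\,\Big\|\,\frac{\bar\gamma n}N\Big)\Big)+e^{-cn^2}.
\]
If $\alpha>0$, the quantity $\frac Nn d(\frac{\gamma n}N\|\frac{\bar\gamma n}N)$ tends to $d(\alpha\gamma\|\pi_*)/\alpha$. As $\gamma\downarrow\gamma_*$, this tends to $\cI(\alpha,t)$ by~\eqref{eq:value}, since $\alpha\gamma_*=\kappa_*$.

If $\alpha=0$, the same quantity tends to $\bar\gamma-\gamma+\gamma\log(\gamma/\bar\gamma)$. As $\gamma\downarrow\gamma_*=\bar\gamma e^{-a}$, this tends to
\[
\bar\gamma\,(1-e^{-a}-ae^{-a})=\frac{1-e^{-a}}{\tau(1-\rho)}=(1-\rho)\nu=\cI(0,t).
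\]
In both cases the stated bound follows. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:main}.}
In both (i) and (iii), $N\to\infty$ and $n/N\to\alpha$, where $\alpha=0$ in (iii). Apply Theorem~\ref{thm:finite} with $W_i=\mathbb Z^i_1\mathbb Z_1^{i\top}$, $s=tN$ and $K=N+\lceil N^{3/4}\rceil$. Then
\[
1\le\frac{n'}n\le1+\sqrt t\,N^{-1/4},\qquad\Big(\frac{n'}K,\frac sK\Big)\to(\alpha,t)\in\mathcal D .
\]
So the hypothesis of Theorem~\ref{thm:finite} holds for large $N$, and its bound does not depend on the noise law. By continuity of $\cI$,
\[
\liminf\frac1n\log\cC_{n,N}(t)\ge-\cI(\alpha,t).
\]
Lemma~\ref{lem:noise} completes (i), and Proposition~\ref{prop:outlier} completes (iii).

For (ii), take standard Gaussian noise. Then $\mathcal E_1$ says that an $n\times N$ standard Gaussian matrix has norm at most $\sqrt{tN}$. Since $\sqrt{tN/n}\to\sqrt{t/\alpha}<1+\sqrt{1/\alpha}$, estimate~\eqref{eq:edge} applies with $\gamma=1/\alpha$.

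Theorem~\ref{thm:finite} allows summands of any rank, and the examples remain admissible in the larger class. This proves the last assertion. \hfill$\blacksquare$

\medskip
{\bf Proof of Proposition~\ref{prop:false}.}
The noise has mean zero and variance one. With at least the stated probability, some noise sample is nonzero, and no step has $N$ nonzero samples. On this event, let $j$ be the first step with a nonzero sample. All trajectories agree before this step, so $\mathbb H^i_j=\mathbb H_j$ does not depend on $i$.

At least $N-1$ pairs of samples at step $j$ consist of a zero and a nonzero value. The empirical variance of the states $x^i(j)$ therefore satisfies
\[
\hat\sigma^2=\frac1{N^2}\sum_{i<i'}(\mathbb Z^i_j-\mathbb Z^{i'}_j)^2\ge\frac{(N-1)V}{N^2}>t,
\]
where the last inequality uses $N\ge3$. Let $\bar x$ be the empirical mean of these states. For $\eta\in\R$ and $\chi\in\R^2$,
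\[
[\eta;\chi]^\top\mathcal R_j\,[\eta;\chi]=(\hat\sigma^2-t)\,\eta^2+(\eta\bar x-\chi^\top\mathbb H_j)^2 .
\]
Thus $\mathcal R_j\succeq0$, and its kernel lies in $\{\eta=0\}$.

On $\{\eta=0\}$, the form $\mathcal R_1+\mathcal R_2$ is positive definite, because $\mathbb H^i_1=[1;0]$ and $\mathbb H^i_2=[x^i(1);1]$ span $\R^2$. By compactness of the unit sphere, $\mathcal R_1+\mathcal R_2+c\,\mathcal R_j\succ0$ for all large $c$. A large multiple of this matrix dominates any given constant $\mathcal R$, so~\eqref{eq:test} is feasible. For the linear dictionaries used here, $\mathcal B(x)=x^2$ and $u=0$, the matrix $\mathcal R(x)$ of~\cite{lavaei} is constant, which gives the last assertion. \hfill$\blacksquare$

\end{document}
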